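\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for the Delaunay-based minimization of statistically averaged functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits $\alpha$-DOGS, the derivative-free algorithm of Beyhaghi, Alimo, and Bewley for minimizing an infinite time average that can be measured only through finite averages. A short, self-contained proof of their global convergence theorem is given, with the algorithm, the assumptions, and the conclusion unchanged. The proof rests on two facts: the datapoints become dense in the feasible domain, and the point reported by the algorithm is asymptotically as good as the best datapoint. It needs no optimality conditions, no lemmas from earlier papers, and no derivatives of the objective function.
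\end{abstract}

\section{Introduction}

In this paper, a simpler proof is given of the convergence theorem for the $\alpha$-DOGS algorithm \cite[Theorem 1]{BAB}. The algorithm seeks the global minimum of the mean of a stationary ergodic process $g(x,t)$,
\begin{subequations}\label{eq:problem}
\begin{equation}
f(x)=\lim_{N\to\infty} y(x,N), \qquad y(x,N)=\frac1N\sum_{t=1}^N g(x,t),
\end{equation}
as the parameter vector $x$ ranges over a box
\begin{equation}
L=\{x\in\mathbb{R}^n \mid a\le x\le b\}, \qquad a<b.
\end{equation}
\end{subequations}
Only the finite averages $y(x,N)$ can be observed, so the algorithm has to decide both where to measure and for how long.

The closest earlier work is the analysis in \cite{BAB}, which is the only previous proof of this theorem known to us. It extends the analysis of the $\Delta$-DOGS algorithms for exact function values \cite{BCB,BB}. It passes through five lemmas and imports further geometric lemmas from \cite{BCB}. Its link to the global minimum is a convexity argument that couples the algorithm's two search functions through the Hessians of $f$ and of the regression.

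A different, classical route to global convergence is to show that the evaluation points become dense \cite{TZ}. This is how DIRECT \cite{JPS} and radial basis function methods \cite{Gutmann} are analyzed. When measurements are inexact, density alone does not suffice, because the algorithm might fail to recognize its good datapoints (see, e.g., \cite[\S 3]{SW}).

We take the second route. Density follows from a single chain of inequalities, and replaces the coupling argument \cite[Lemma 4]{BAB}. The recognition problem is settled by one inequality, \eqref{eq:key} below, which supplies a datapoint that is both nearly best and accurately measured. Comparing the reported point directly with this datapoint removes most of the estimates in \cite[Lemma 5 and Theorem 1]{BAB}; in particular, the uncertainty at the reported point never has to be estimated. Finally, a reflection replaces the KKT conditions and active sets of \cite[Lemma 3]{BAB}. The ingredients retained from \cite{BAB} are credited where they appear.

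The paper is organized as follows. Section \ref{sec:geometry} defines the remoteness function and the grid, and proves what is needed about them. Section \ref{sec:algorithm} states the algorithm. Section \ref{sec:analysis} proves its convergence. Section \ref{sec:further} records two by-products of the proof, and Section \ref{sec:conclusions} concludes.

\section{The Delaunay triangulation and the grid}\label{sec:geometry}

Smoothness enters the proof through one elementary inequality. Let $x=\sum_v\lambda_v v$ be a convex combination of points of $L$, and let $G$ be twice differentiable with $\norm{\nabla^2G}\le 2C$ on $L$, in the spectral norm. Expand each $G(v)$ about $x$ by Taylor's theorem and average. The linear terms cancel, leaving
\begin{equation}\label{eq:taylor}
\Big|\sum_v\lambda_vG(v)-G(x)\Big|\le C\sum_v\lambda_v\norm{v-x}^2 .
\end{equation}

\begin{definition}
Let $S\subset L$ be a finite set containing the vertices of $L$. Let $\{\Delta_i\}$ be a Delaunay triangulation of $S$, so that no point of $S$ lies strictly inside the circumsphere of any simplex $\Delta_i$. Writing $Z_i$ and $R_i$ for the center and radius of this sphere, put
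\[
e_i(x)=R_i^2-\norm{x-Z_i}^2, \qquad x\in\mathbb{R}^n.
\]
The \emph{remoteness function} $e$ is the function on $L$ that equals $e_i$ on $\Delta_i$.
\end{definition}

Thus $e_i\le0$ on $S$, with equality at the vertices of $\Delta_i$. Write a point $x\in\Delta_i$ as a convex combination $\sum_v\lambda_vv$ of the vertices of $\Delta_i$. For any simplex $\Delta_m$, expanding the squares gives
\[
e_m(x)=\sum_v\lambda_v\,e_m(v)+\sum_v\lambda_v\norm{v-x}^2 .
\]
The first sum is nonpositive, and it vanishes when $m=i$. Hence
\begin{equation}\label{eq:e}
e(x)=\max_m e_m(x)=\sum_v\lambda_v\norm{v-x}^2\ \ge\ \dist(x,S)^2 .
\end{equation}
In particular, $e$ is well defined and continuous. Formulas \eqref{eq:taylor} and \eqref{eq:e} are familiar from linear interpolation on simplices \cite{Omohundro,Rajan,Waldron}, and the first equality in \eqref{eq:e} also appears in \cite{BCB}.

\begin{definition}
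The \emph{grid of level $\ell$} is
\[
L_\ell=\big\{x \mid x_j=a_j+2^{-\ell}m_j(b_j-a_j),\ \ m_j\in\{0,1,\dots,2^\ell\},\ \ 1\le j\le n\big\}.
\]
A \emph{quantization} $z_\ell$ of $z\in L$ is any point of $L_\ell$ nearest to $z$.
\end{definition}

Quantization rounds each coordinate to a nearest grid value. Since both bounds on a coordinate are grid values, the coordinate moves by no more than its distance to either bound. The opposite move is therefore feasible too:
\begin{equation}\label{eq:reflect}
2z-z_\ell\in L, \qquad \norm{z-z_\ell}\le\delta_\ell:=2^{-\ell-1}\norm{b-a}.
\end{equation}

\section{The $\alpha$-DOGS algorithm}\label{sec:algorithm}

Each average $y(x,N)$ comes with an uncertainty $\sigma(x,N)\ge0$. At the start of iteration $k$, the algorithm holds a set of datapoints $S^k$, a grid level $\ell^k$, and two weights $\alpha^k$ and $K^k$. At each $v\in S^k$ it has taken $N_v^k$ samples, and we write $y^k(v)=y(v,N^k_v)$ and $\sigma^k(v)=\sigma(v,N^k_v)$. The index $k$ is dropped when only one iteration is under discussion.

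The fixed parameters are real numbers $\alpha^0,\beta\ge0$ and $\alpha^\delta,K^0,\gamma>0$, and integers $\ell^0\ge0$ and $N^0,N^\delta\ge1$.

\begin{definition}
A regression $p:L\to\mathbb{R}$ is \emph{strict} if $\abs{p(v)-y(v)}\le\beta\,\sigma(v)$ for all $v\in S$. The associated \emph{continuous} and \emph{discrete search functions} are
\begin{align*}
s_c(x)&=p(x)-K\,e(x), && x\in L,\\
s_d(v)&=\min\{p(v),\,2y(v)-p(v)\}-\alpha\,\sigma(v), && v\in S.
\end{align*}
\end{definition}

The minimum in the last line equals $y(v)-\abs{p(v)-y(v)}$, so strictness gives
\begin{equation}\label{eq:sd}
y(v)-(\alpha+\beta)\,\sigma(v)\ \le\ s_d(v)\ \le\ y(v)-\alpha\,\sigma(v).
\end{equation}

Algorithm \ref{alg} restates \cite[Algorithm 2]{BAB}. Ties may be broken arbitrarily, and any quantity that a step does not mention keeps its value.

\begin{algorithm}[ht]
\caption{The $\alpha$-DOGS algorithm of \cite{BAB} for problem \eqref{eq:problem}.}\label{alg}
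\begin{algorithmic}[1]
\State Set $k=0$. Choose $S^0\subseteq L_{\ell^0}$ containing the vertices of $L$, and take $N^0$ samples at each of its points.
\State Compute a strict regression $p=p^k$ and a Delaunay triangulation of $S$. Find a minimizer $x_d$ of $s_d$ on $S$, a minimizer $z$ of $s_c$ on $L$, and a quantization $z_\ell$ of $z$.
\State (\emph{Supplemental sampling.}) If $s_c(z)>s_d(x_d)$ and $N_{x_d}<\gamma2^\ell$, take $N^\delta$ more samples at $x_d$.
\State (\emph{Identifying sampling.}) Otherwise, if $z_\ell\notin S$, add $z_\ell$ to $S$ and take $N^0$ samples there.
\State (\emph{Refinement.}) If neither step 3 nor step 4 applied, replace $(\ell,\alpha,K)$ by $(\ell+1,\ \alpha+\alpha^\delta,\ 2K)$.
\State Increase $k$ by one and return to step 2.
\end{algorithmic}
\end{algorithm}

\section{Analysis of $\alpha$-DOGS}\label{sec:analysis}

We begin with the point that the algorithm reports, and with the hypotheses of \cite{BAB}.

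\begin{definition}
A \emph{candidate point} $\eta^k$ is any minimizer of $y^k(v)+\alpha^k\sigma^k(v)$ over $v\in S^k$. Its \emph{regret} is $f(\eta^k)-f(x^*)$, where $x^*$ minimizes $f$ on $L$.
\end{definition}

\begin{assumption}\label{as:1}
There is a constant $\hat K$ such that $\norm{\nabla^2f}\le2\hat K$ and $\norm{\nabla^2p^k}\le2\hat K$ on $L$ for all $k>0$.
\end{assumption}

\begin{assumption}\label{as:2}
There is a continuous increasing function $E:[0,\infty)\to[0,Q]$, with $E(0)=0$ and with finite limit $Q$ at infinity, such that
\[
\abs{y(x,N)-f(x)}\le E(\sigma(x,N)) \quad\text{for all } x\in L,\ N\ge1.
\]
\end{assumption}

\begin{assumption}\label{as:3}
There are constants $A>0$ and $\theta\in(0,1]$ such that $\sigma(x,N)\le AN^{-\theta}$ for all $x\in L$ and $N\ge1$. Also, $\sigma(x,N)$ is nonincreasing in $N$.
\end{assumption}

In \cite{BAB}, the monotonicity of $\sigma$ is imposed in the paragraph following Assumption 3, and is used in the proof of the theorem. As there, the analysis is deterministic: it applies to every realization of $g$ for which the assumptions hold.

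All errors will be expressed through two numbers,
\begin{equation}\label{eq:tau}
\tau_k=2(\hat K+K^k)\,\delta_{\ell^k}^2+\alpha^kA\,(\gamma2^{\ell^k})^{-\theta},
\qquad
\varepsilon_k=\sup_{t\ge0}\,\{E(t)-\alpha^kt\}\ \ge 0 .
\end{equation}
The second is chosen so that, by Assumption \ref{as:2},
\begin{equation}\label{eq:noise}
\abs{y^k(v)-f(v)}\le\alpha^k\sigma^k(v)+\varepsilon_k \quad\text{for all } v\in S^k.
\end{equation}
The first lemma contains the elementary observations of \cite[Lemmas 1 and 2]{BAB}.

\begin{lemma}\label{lem:limits}
Refinement occurs infinitely often. As $k\to\infty$, we have $\alpha^k,K^k\to\infty$ and $\tau_k,\varepsilon_k\to0$.
\end{lemma}

\begin{proof}
While the level is $\ell$, all datapoints lie in the finite set $L_\ell$. Each is added at most once, and is resampled only while it has fewer than $\gamma2^\ell$ samples. Hence every level ends in a refinement.

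Now $\alpha$ grows linearly in $\ell$, $K$ is proportional to $2^\ell$, and $\delta_\ell^2$ is proportional to $4^{-\ell}$, so $\tau_k\to0$. For any $t>0$, splitting the supremum at $t$ gives $\varepsilon_k\le\max\{E(t),\,Q-\alpha^kt\}$. Letting $k\to\infty$ and then $t\to0$ shows that $\varepsilon_k\to0$.
\end{proof}

From here on, we consider only iterations $k>0$ that are late enough that
\begin{equation}\label{eq:late}
K^k>\hat K \quad\text{and}\quad \alpha^k\ge\max\{\beta,\alpha^\delta\}.
\end{equation}
The next estimate corresponds to \cite[eq.\ (25)]{BAB}. It is proved here by the midpoint argument that is standard for semiconcave functions \cite{CS}.

\begin{lemma}\label{lem:round}
At a refinement iteration, $p(z_\ell)\le s_c(z)+\tau$.
\end{lemma}

\begin{proof}
Choose a simplex $\Delta_i$ containing $z$, and put $G=p-Ke_i$, so that $\norm{\nabla^2G}\le2(\hat K+K)$. The point $z$ is the midpoint of $z_\ell$ and $z'=2z-z_\ell$. By \eqref{eq:reflect} and \eqref{eq:taylor},
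\[
G(z_\ell)+G(z')\le 2G(z)+2(\hat K+K)\,\delta_\ell^2\le 2s_c(z)+\tau .
\]
At a refinement $z_\ell\in S$, so $e_i(z_\ell)\le0$ and $G(z_\ell)\ge p(z_\ell)$. Since $z'\in L$, \eqref{eq:e} and the minimality of $z$ give $G(z')\ge s_c(z')\ge s_c(z)$. Substituting these two bounds proves the lemma.
\end{proof}

A large hole in the dataset would make $s_c$ very negative, which Lemma \ref{lem:round} rules out at a refinement. The datapoints must therefore become dense.

\begin{lemma}\label{lem:dense}
Let $B=\max_L\abs{f}+Q+\beta A$. At a refinement iteration,
\[
\dist(x,S)^2\le e(x)\le\frac{2B+\tau}{K-\hat K} \quad\text{for all } x\in L .
\]
\end{lemma}

\begin{proof}
Strictness and Assumptions \ref{as:2} and \ref{as:3} give $\abs{p}\le B$ on $S$. Applying \eqref{eq:taylor} and \eqref{eq:e} on a simplex containing $x$ then gives $p(x)\le B+\hat Ke(x)$. Since $z_\ell\in S$ and $z$ minimizes $s_c$, Lemma \ref{lem:round} yields
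\[
-B\le p(z_\ell)\le s_c(x)+\tau\le B-(K-\hat K)\,e(x)+\tau .
\]
This is the upper bound on $e(x)$. The lower bound is \eqref{eq:e}.
\end{proof}

\begin{theorem}\label{thm}
Under Assumptions \ref{as:1}--\ref{as:3}, the candidate points of Algorithm \ref{alg} satisfy
\[
\lim_{k\to\infty}f(\eta^k)=f(x^*).
\]
\end{theorem}

\begin{proof}
Let $r$ be the last refinement iteration strictly before $k$. By Lemma \ref{lem:limits}, $r\to\infty$ as $k\to\infty$, so we may assume that \eqref{eq:late} holds at $r$. Quantities without an index refer to iteration $r$.

We claim that some $u\in S$ satisfies
\begin{equation}\label{eq:key}
s_d(u)+\alpha\,\sigma(u)\le\min_S s_d+\tau .
\end{equation}
As in \cite[Lemma 5]{BAB}, consider why step 3 did not apply. If $N_{x_d}\ge\gamma2^\ell$, then $\alpha\,\sigma(x_d)\le\tau$ by Assumption \ref{as:3}, and $u=x_d$ works. Otherwise $s_c(z)\le\min_S s_d$, and $u=z_\ell$ works, because the definition of $s_d$ and Lemma \ref{lem:round} give $s_d(z_\ell)+\alpha\,\sigma(z_\ell)\le p(z_\ell)\le s_c(z)+\tau$.

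The point $u$ is accurately measured: since $s_d(u)\ge\min_S s_d$, \eqref{eq:key} forces $\alpha\,\sigma(u)\le\tau$. It is also nearly the best datapoint. Indeed, \eqref{eq:sd}, \eqref{eq:noise}, and $\beta\le\alpha$ give $s_d-\varepsilon\le f\le s_d+3\alpha\sigma+\varepsilon$ on $S$, and so
\begin{equation}\label{eq:u}
f(u)\le s_d(u)+3\alpha\,\sigma(u)+\varepsilon\le\min_S s_d+3\tau+\varepsilon\le\min_S f+3\tau+2\varepsilon .
\end{equation}

At iteration $k$, the point $u$ is still a datapoint, with $\sigma^k(u)\le\sigma(u)$. Moreover $\alpha^k=\alpha+\alpha^\delta\le2\alpha$, so $\alpha^k\sigma^k(u)\le2\tau$ and $\varepsilon_k\le\varepsilon$. Using \eqref{eq:noise}, the definition of $\eta^k$, and \eqref{eq:noise} again,
\begin{align*}
f(\eta^k)&\le y^k(\eta^k)+\alpha^k\sigma^k(\eta^k)+\varepsilon\\
&\le y^k(u)+\alpha^k\sigma^k(u)+\varepsilon\ \le\ f(u)+4\tau+2\varepsilon .
\end{align*}
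Together with \eqref{eq:u}, this gives
\begin{equation}\label{eq:final}
f(x^*)\le f(\eta^k)\le\min_{S^r}f+7\tau_r+4\varepsilon_r .
\end{equation}
By Lemmas \ref{lem:limits} and \ref{lem:dense}, the numbers $\tau_r$, $\varepsilon_r$, and $\dist(x^*,S^r)$ all tend to zero. Since $f$ is continuous, the right-hand side of \eqref{eq:final} tends to $f(x^*)$.
\end{proof}

\section{Further results}\label{sec:further}

Two additional statements can be read off from the proof. Neither is needed for Theorem \ref{thm}.

\begin{remark}
Theorem \ref{thm} remains true if Assumption \ref{as:1} is weakened to the following: $f$ is continuous on $L$, and $\norm{\nabla^2p^k}\le2\hat K^k$ on $L$, where $K^k-\hat K^k\to\infty$. Indeed, $f$ was never differentiated, and $\hat K^k$ may replace $\hat K$ throughout \S\ref{sec:analysis}. Since $\hat K^k<K^k$ eventually, both $\tau_k$ and the bound in Lemma \ref{lem:dense} still tend to zero.
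\end{remark}

\begin{remark}
Under Assumption \ref{as:1} as stated, the proof bounds the regret in terms of the grid level $\ell=\ell^r=\ell^k-1$. Applying \eqref{eq:taylor} to $f$ on a simplex containing $x^*$, and then Lemma \ref{lem:dense}, gives $\min_{S^r}f-f(x^*)\le\hat K\,e^r(x^*)=O(2^{-\ell})$. Since $\tau_r=O(\ell\,2^{-\theta\ell})$, \eqref{eq:final} becomes
\[
f(\eta^k)-f(x^*)\le4\varepsilon_r+O(\ell\,2^{-\theta\ell}).
\]
If $E(t)\le ct$ for some constant $c$, the term $\varepsilon_r$ vanishes once $\alpha^r\ge c$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

This paper proves the convergence theorem of \cite{BAB} from Taylor's theorem and the empty-sphere property of Delaunay triangulations. The algorithm converges because it refines its grid only when
\begin{itemize}
\item[a.] every feasible point lies within $O(K^{-1/2})$ of a datapoint (Lemma \ref{lem:dense}), and
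\item[b.] some nearly best datapoint has been accurately measured (inequality \eqref{eq:key}).
\end{itemize}
The first property makes the best datapoint nearly optimal. The second keeps the candidate point nearly as good as that datapoint until the next refinement.

\end{document}
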